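# A bin-packing criterion for implications between multicriteria approximation guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that a subset-selection problem with additive costs has an $(\alpha_1,\dots,\alpha_j)$-approximation algorithm for $j$ minimization objectives. Must it have a $(\beta_1,\dots,\beta_k)$-approximation algorithm for $k$ objectives? Assume that P $\ne$ NP, that the ratios are rational constants, and that at most one $\alpha_t$ equals 1. We show that the answer is positive if and only if items of sizes $1/\beta_i$ can be packed into bins of capacities $1/\alpha_t$. Moreover, every decidable set of such guarantees that is closed under packing is exactly the set of guarantees achievable for some problem. For black-box reductions the packing criterion holds unconditionally.

**Keywords:** multicriteria optimization, hardness of approximation, parametric method, list decoding.

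## 1 Introduction

Let each instance of a *problem* $\Pi$ specify a ground set $\mathcal E$ of $m$ elements and a non-empty family $SOL$ of *feasible subsets*. We require polynomial-time procedures for recognizing instances, listing $\mathcal E$, and testing membership in $SOL$. A cost function $g$ assigns a non-negative integer to each element, and $g(E)=\sum_{e\in E}g(e)$. In the $j$-criteria version of $\Pi$ the input also contains cost functions $g_1,\dots,g_j$ and integer budgets $D_2,\dots,D_j$. We denote by $OPT$ a feasible subset that minimizes $g_1$ subject to $g_t(OPT)\le D_t$ for $t\ge2$. We write $[j]=\{1,\dots,j\}$.

A *ratio vector* is a non-empty finite sequence $\alpha=(\alpha_1,\dots,\alpha_j)$ of rationals that are at least 1. An *$\alpha$-approximation algorithm* runs in polynomial time and, whenever $OPT$ exists, returns $E\in SOL$ with
$$g_1(E)\le\alpha_1g_1(OPT)\qquad\text{and}\qquad g_t(E)\le\alpha_tD_t\quad(t\ge2).$$
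If such an algorithm exists, then $\alpha$ is *achievable* for $\Pi$. A ratio vector is *regular* if at most one of its entries equals 1. An algorithm is *linear* if it manipulates the costs and budgets only by additions, comparisons and multiplications by constants.

Marathe et al. [11] showed how to trade one objective against another by a search over weighted sums, and they showed that the two entries of a bicriteria guarantee can be exchanged. Levin [10] gave a strongly polynomial form of the trade-off. He converts a strongly polynomial linear $\rho$-approximation algorithm for one objective into a strongly polynomial algorithm with guarantee
$$\Big(\big[1+\tfrac1\gamma\big]\rho,\ [1+\gamma]\rho\Big),\qquad\gamma>0. \tag{1}$$
Related conversions, for Pareto sets and for more objectives, appear in [1, 6, 7].

On the negative side, Bazgan et al. [1] determined how well the optimal solutions of weighted sums can approximate all solutions. That bound does not apply to algorithms that use other cost functions or inspect the instance. Lee, Onn and Weismantel [9] and Buchheim [2] proved superpolynomial lower bounds for nonlinear and robust optimization with a single-objective oracle. Doron-Arad, Kulik and Shachnai [4] ruled out a fully polynomial approximation scheme for matroid problems with a budget.

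The conversion (1) holds for every problem, and we ask which other conversions of this kind exist. For example, can two bicriteria guarantees be interpolated? What does a bicriteria algorithm give for three objectives? The lower bounds above do not address these questions, since in them the given algorithm has a single objective.

For $\beta=(\beta_1,\dots,\beta_k)$ and $\alpha=(\alpha_1,\dots,\alpha_j)$, write $\beta\preceq\alpha$ if there is a map $\varphi:[k]\to[j]$ with
$$\sum_{i:\varphi(i)=t}\frac1{\beta_i}\le\frac1{\alpha_t}\qquad\forall t\in[j]. \tag{2}$$
That is, items of sizes $1/\beta_i$ fit into bins of capacities $1/\alpha_t$. The pairs (1) are those whose two items exactly fill one bin of capacity $1/\rho$. The relation $\preceq$ is transitive. If $\beta\preceq\alpha$ and $\alpha$ is regular, then so is $\beta$. A set $R$ of ratio vectors is *closed* if $\alpha\in R$ and $\beta\preceq\alpha$ imply $\beta\in R$.

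We first observe that the weighted-sum argument of [10, 11] converts $\alpha$ into $\beta$ whenever $\beta\preceq\alpha$. Our contribution is the converse, in three forms.

- If $\beta\not\preceq\alpha$, then a black-box conversion of $\alpha$ into $\beta$ needs $2^{\Omega(m)}$ queries, even if it is randomized (Theorem 4).
- If P $\ne$ NP, $\alpha$ is regular and $\beta\not\preceq\alpha$, then for some problem $\alpha$ is achievable and $\beta$ is not (Theorem 7(a)).
- If P $\ne$ NP, then every closed decidable set of regular vectors is exactly the set of achievable vectors of some problem (Theorem 7(b)).

The algorithms for these problems are linear and strongly polynomial, so the hypotheses of [10] allow no further conversions. For two criteria, the only constraints on a decidable set of regular achievable pairs are symmetry, monotonicity and (1), if P $\ne$ NP (Corollary 8).

The total size of the items does not decide the matter. A $(1,\frac32)$-approximation always yields a $(2,2,\frac32)$-approximation. Unless P $=$ NP, it need not yield a $(\frac95,\frac95,\frac95)$-approximation, although the reciprocals sum to $\frac53$ in all three vectors.

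Our lower bounds hide a good solution in a symmetric family of bad ones, as is done in [9]. To pass from oracles to NP-hardness we encode satisfying assignments by a list-decodable code. Dobzinski and Vondrák [3] used this idea for submodular maximization. The step that connects these tools with packing is Lemma 3.

## 2 A $\beta$-approximation algorithm when $\beta\preceq\alpha$

Let $A$ be an $\alpha$-approximation algorithm, and let $\varphi$ satisfy (2). We are given costs $c_1,\dots,c_k$ and budgets $D_2,\dots,D_k$ for which $OPT$ exists.

To test an integer $\lambda\ge0$, put $D_1=\lambda$. Let $w_i=1/(\beta_iD_i)$ if $D_i>0$, and $w_i=2$ if $D_i=0$. Define
$$g_t=\sum_{i:\varphi(i)=t}w_ic_i\qquad(t\in[j]).$$
After clearing denominators, run $A$ with these costs and with budgets $1/\alpha_2,\dots,1/\alpha_j$, and stop it if it exceeds its time bound. Call $\lambda$ *good* if $A$ returns $E\in SOL$ with $c_i(E)\le\beta_iD_i$ for all $i\in[k]$.

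Start from $\lambda_{\rm low}=-1$ and $\lambda_{\rm hi}=c_1(\mathcal E)$, and bisect over the integers. A good midpoint replaces $\lambda_{\rm hi}$, and any other midpoint replaces $\lambda_{\rm low}$. When $\lambda_{\rm hi}=\lambda_{\rm low}+1$, return the solution obtained by testing $\lambda_{\rm hi}$.

**Theorem 1** *If $\alpha$ is achievable for $\Pi$ and $\beta\preceq\alpha$, then $\beta$ is achievable for $\Pi$.*

**Proof:** Let $\lambda\ge c_1(OPT)$. Then $w_ic_i(OPT)\le1/\beta_i$ for all $i$, so $g_t(OPT)\le1/\alpha_t$ for all $t$ by (2). Hence the output $E$ of $A$ satisfies $g_t(E)\le1$ for all $t$, and so $w_ic_i(E)\le1$ for all $i$. This gives $c_i(E)\le\beta_iD_i$, where for $D_i=0$ we use the integrality of $c_i$.

Thus every $\lambda\ge c_1(OPT)$ is good. It follows that throughout the search $\lambda_{\rm hi}$ is good and $\lambda_{\rm low}<c_1(OPT)$. At termination $\lambda_{\rm hi}\le c_1(OPT)$, which proves the claim. ■

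## 3 $\beta\not\preceq\alpha$

In this section $\alpha$ and $\beta$ are ratio vectors of lengths $j$ and $k$, not necessarily regular, with $\beta\not\preceq\alpha$. Write their entries in lowest terms. Let $a$ be the product of the denominators of $\alpha$, and let $M$ be the product of the numerators of $\beta$. Put
$$\eta=\frac1{aM},\qquad r=2aM(2j+4M+7),\qquad K=(r^2+1)^j. \tag{3}$$
Every map $\varphi:[k]\to[j]$ has an index $t$ with
$$\alpha_t\sum_{i:\varphi(i)=t}\frac1{\beta_i}\ge1+\eta, \tag{4}$$
because for some $t$ the left-hand side exceeds 1, and it is an integer multiple of $\eta$.

Let $n$ be a positive integer, and let $\mathcal E$ be the disjoint union of *blocks* $L_1,\dots,L_k$, each with at least $2Mn$ elements. Put $s_i=\lfloor\beta_in\rfloor+1$, so that
$$\beta_in<s_i\le\beta_i(n+1)\le2Mn.$$
A *decoy* is a set of $s_i$ elements of $L_i$, for some $i$. A *balanced set* has exactly $n$ elements in every block. In the $k$-criteria *test input*, $c_i$ is the indicator function of $L_i$ and all budgets equal $n$.

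**Lemma 2** *Suppose that $SOL$ consists of all decoys and one or more balanced sets. Then every $\beta$-approximate solution of the test input is balanced.*

**Proof:** A balanced set meets the budgets and has $c_1$-cost $n$. Hence a $\beta$-approximate solution $E$ has $c_i(E)\le\beta_in$ for all $i$. A decoy in $L_i$ has $c_i$-cost $s_i>\beta_in$. ■

We next show that decoys serve as $\alpha$-approximations of a balanced set, unless that set has many elements in one of a few small, explicitly known sets.

Fix arbitrary cost functions $g_1,\dots,g_j$. A *scale* is a vector $G=(G_1,\dots,G_j)$ with $G_t=\ell_tg_t(e_t)$ for some $\ell_t\in[m]$ and $e_t\in\mathcal E$. There are at most $m^{2j}$ scales. Every non-empty $H\subseteq\mathcal E$ has a scale with
$$g_t(H)\le G_t\le2g_t(H)\qquad\forall t. \tag{5}$$
To obtain it, let $e_t$ maximize $g_t$ over $H$, and take the least $\ell_t\ge 1$ with $\ell_tg_t(e_t)\ge g_t(H)$.

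Given a scale $G$, let $u_t=G_t/(rn)$. An element $e$ is *light* if $g_t(e)\le r^2u_t$ for all $t$. The *type* of a light element is $(\tau_1,\dots,\tau_j)$, where $\tau_t$ is the least non-negative integer with $g_t(e)\le\tau_tu_t$. A *class* consists of the light elements of one type in one block. Each block has at most $K$ classes, and the $g_t$-costs within a class differ by at most $u_t$.

A light element is *rare* if its class has fewer than $2Mn$ elements. The set $P_i(G)$ of rare elements of $L_i$ therefore satisfies
$$|P_i(G)|\le2MKn. \tag{6}$$
A balanced set $H$ is *exposed* by $g_1,\dots,g_j$ if $|H\cap P_i(G)|>n/r$ for some scale $G$ and some $i$.

**Lemma 3** *Let $n\ge Kr^2$. If a balanced set $H$ is not exposed, then some decoy $S$ satisfies*
$$g_t(S)\le\Big(1-\frac1r\Big)\alpha_tg_t(H)\qquad\forall t\in[j].$$

**Proof:** We claim that some block $L_i$ satisfies
$$g_t(H\cap L_i)\le\frac{\alpha_tg_t(H)}{\beta_i(1+\eta)}\qquad\forall t\in[j]. \tag{7}$$
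Otherwise, for each $i$ let $\varphi(i)$ be an index $t$ for which (7) fails. For the index $t$ given by (4), the set $\varphi^{-1}(t)$ is non-empty, and we get the contradiction
$$g_t(H)\ge\sum_{i:\varphi(i)=t}g_t(H\cap L_i)>\frac{\alpha_tg_t(H)}{1+\eta}\sum_{i:\varphi(i)=t}\frac1{\beta_i}\ge g_t(H).$$

Fix a block $L_i$ satisfying (7) and a scale satisfying (5). Let $X$ consist of the elements of $H\cap L_i$ that are light and not rare. For each $t$, at most $n/r$ elements of $H$ have $g_t$-cost above $r^2u_t=rG_t/n$. Since $H$ is not exposed, at most $n/r$ elements of $H\cap L_i$ are rare. Hence $|X|\ge n(1-\frac{j+1}r)$. Using $n\ge r\ge2j+2$, we obtain
$$\frac{s_i}{|X|}\le\beta_i\,\frac{r+1}{r-j-1}\le\beta_i\Big(1+\frac{2j+4}r\Big). \tag{8}$$

From each class $C$ that meets $X$, select $\lceil s_i|X\cap C|/|X|\rceil$ elements. This is possible because this number is at most $s_i\le2Mn\le|C|$. At least $s_i$ elements are selected in total. Let $S$ consist of $s_i$ of them, so that $S$ is a decoy.

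Fix $t$, and let $\mu_C$ be the average of $g_t$ over $X\cap C$. Then
$$\begin{aligned}
g_t(S)&\le\sum_C|S\cap C|\,\mu_C+s_iu_t\\
&\le\frac{s_i}{|X|}\,g_t(X)+Kr^2u_t+s_iu_t\\
&\le\frac{1+(2j+4)/r}{1+\eta}\,\alpha_tg_t(H)+\frac{(2M+1)G_t}r\\
&\le\Big(1-\frac\eta2+\frac{2j+4M+6}r\Big)\alpha_tg_t(H).
\end{aligned}$$
Here the first inequality holds because each element of $C$ costs at most $\mu_C+u_t$. The second holds because there are at most $K$ classes and $\mu_C\le r^2u_t$. The third follows from (7), (8), $Kr^2\le n$ and $s_i\le2Mn$. The last follows from (5), $\alpha_t\ge1$, and $\frac1{1+\eta}\le1-\frac\eta2$ for $0\le\eta\le1$. By (3), the final coefficient equals $1-\frac1r$. ■

A *black-box algorithm* receives $\mathcal E$, the costs and the budgets, and learns about $SOL$ only through queries. A query is either a membership test or a call to an oracle that returns an $\alpha$-approximate solution for costs and budgets of the algorithm's choice. The algorithm must work for every family $SOL$ and every valid oracle. The algorithm of Section 2 is of this kind.

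**Theorem 4** *Fix ratio vectors $\beta\not\preceq\alpha$. For infinitely many $m$, a randomized black-box algorithm that finds a $\beta$-approximate solution with probability at least $\frac12$ makes $2^{\Omega(m)}$ queries in the worst case. This holds even if its input costs are in $\{0,1\}$.*

**Proof:** Let $q=2^{r(2MK+1)}$, $n\ge Kr^2$ and $L_i=\{i\}\times[n]\times[q]$. Then $m=kqn=O(n)$. Choose $y\in[q]^n$ uniformly at random. Let $SOL$ consist of all decoys and the balanced set
$$H_y=\{(i,x,y_x):i\in[k],\ x\in[n]\}.$$
By Lemma 2, the only correct output on the test input is $H_y$.

Fix costs $g_1,\dots,g_j$. A given set of more than $n/r$ elements of $L_i$ lies in $H_y$ with probability at most $q^{-n/r}$. By (6) and a union bound over scales, blocks and subsets of $P_i(G)$,
$$\Pr[H_y\text{ is exposed}]\le km^{2j}\,2^{2MKn}q^{-n/r}=km^{2j}2^{-n}.$$

We define *default answers* that do not depend on $y$. A membership test is answered positively only for decoys. An oracle call is answered by the lexicographically first decoy that minimizes $g_1$ subject to $g_t\le\alpha_tD_t$ for $t\ge2$. If no decoy meets these constraints, the answer is "infeasible".

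If $H_y$ is not exposed, the default answer to a call is valid. Indeed, if the call has an optimum $OPT$, then some decoy $S$ has $g_t(S)\le\alpha_tg_t(OPT)$ for all $t$: either $OPT$ is a decoy, or Lemma 3 applies. Our oracle gives the default answer when $H_y$ is not exposed, and solves the call optimally otherwise.

Fix the random choices of an algorithm that makes at most $Q$ queries. Consider its run under default answers, stopped if it attempts more than $Q$ queries. This run does not depend on $y$. The true run coincides with it unless one of its calls exposes $H_y$ or one of its membership tests is on $H_y$. Any fixed set equals $H_y$ with probability at most $2^{-n}$. So the algorithm outputs $H_y$ with probability at most $(Q+1)km^{2j}2^{-n}$. Averaging over its random choices gives $Q=2^{\Omega(m)}$. ■

Since $2^m$ membership tests always suffice, the bound is tight up to the constant in the exponent.

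## 4 Problems with prescribed guarantees

We use Sudan's list-decoding algorithm [13] in the following form. Its root-finding step can be done deterministically in time polynomial in the field size [12].

**Theorem 5 (Sudan)** *Let $n$ be prime, let $1\le v<n$, and let $P$ be a set of at most $N$ points of $\mathbb F_n^2$. The polynomials of degree at most $v$ whose graphs contain more than $2\sqrt{vN}$ points of $P$ can be listed in time polynomial in $n$ and $N$.*

Let $\mathcal B$ be a decidable set of ratio vectors, and fix a machine that decides it. We construct a single problem $\Pi_{\mathcal B}$ for which all vectors in $\mathcal B$ are hard.

An instance is a pair $(\beta,\psi)$. Here $\beta$ is a ratio vector, with $k$ and $M$ as in Section 3, and $\psi$ is a 3-CNF formula without repeated clauses. The formula has $v$ explicitly listed variables, some of which may be unused. We require that $v\ge2^M$ and that the machine accepts $\beta$ within $v$ steps.

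Let $n$ be the least prime with $n\ge v^2$, so $n\le2v^2$. The blocks are $L_i=\{i\}\times\mathbb F_n^2$, and each has $n^2\ge2Mn$ elements. For $z\in\{0,1\}^v$ define
$$p_z(x)=\sum_{l=1}^vz_lx^l,\qquad H_z=\{(i,x,p_z(x)):i\in[k],\ x\in\mathbb F_n\}.$$
The family $SOL$ consists of all decoys and all balanced sets $H_z$ for which $z$ satisfies $\psi$. Since $v<n$, we can recover $z$ from $H_z$ by interpolation. Thus instances and feasible subsets are recognizable in polynomial time.

Now fix a regular vector $\alpha$ such that no $\beta\in\mathcal B$ satisfies $\beta\preceq\alpha$. We describe an $\alpha$-approximation algorithm for $\Pi_{\mathcal B}$.

The numbers $r$ and $K$ of (3) now depend on the instance. However, $a$ and $j$ are fixed and $M\le\log_2v$, so both are polylogarithmic in $v$. Hence there is a constant $v_0=v_0(\alpha)$ such that every instance with $v\ge v_0$ has $v\ge8MKr^2$. For these instances $n\ge8MKr^2v$, and therefore
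$$n\ge Kr^2\qquad\text{and}\qquad\frac nr\ge2\sqrt{v\cdot2MKn}. \tag{9}$$
Let $\alpha_{t_0}$ be a smallest entry of $\alpha$. Regularity gives
$$\alpha_t\ge1+\frac1a\ge1+\frac1r\qquad\forall t\ne t_0. \tag{10}$$

Given costs $g_1,\dots,g_j$ and budgets $D_2,\dots,D_j$, the algorithm builds a list $\Lambda\subseteq SOL$ and selects from it.

*Step 1.* If $v<v_0$, put every feasible $H_z$ in $\Lambda$. Otherwise, for each scale $G$ and each $i$, apply Theorem 5 to $P_i(G)$, viewed as a subset of $\mathbb F_n^2$, with $N=2MKn$. Whenever a listed polynomial equals $p_z$ for a satisfying assignment $z$, add $H_z$ to $\Lambda$.

*Step 2.* Do the following for each block $L_i$ and each choice of elements $e_t\in L_i$, $t\ne t_0$.

- Keep only the elements $e\in L_i$ with $g_t(e)\le g_t(e_t)$ for all $t\ne t_0$.
- Put $\delta_t=g_t(e_t)/(rs_i)$. Let $\hat g_t(e)$ be the least non-negative integer with $g_t(e)\le\hat g_t(e)\delta_t$. Note that $\hat g_t(e)\le rs_i$.
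- For each vector of totals $(\hat g_t(S))_{t\ne t_0}$ attained by a set $S$ of $s_i$ kept elements, add to $\Lambda$ one such set of minimum $g_{t_0}$-cost.

These sets are found by the standard knapsack dynamic program. It scans the elements, and a state records the number of chosen elements and their totals. There are at most $(s_i+1)(rs_i^2+1)^{j-1}$ states per element.

*Step 3.* Among the members of $\Lambda$ with $g_t\le\alpha_tD_t$ for all $t\ge2$, return one of minimum $g_1$-cost.

**Theorem 6** *Let $\mathcal B$ be a decidable set of ratio vectors.*

*(a) If some $\beta\in\mathcal B$ is achievable for $\Pi_{\mathcal B}$, even only for $\{0,1\}$ costs, then P $=$ NP.*

*(b) If $\alpha$ is regular and no $\beta\in\mathcal B$ satisfies $\beta\preceq\alpha$, then Steps 1–3 form a linear, strongly polynomial $\alpha$-approximation algorithm for $\Pi_{\mathcal B}$.*

**Proof:** (a) Fix $\beta\in\mathcal B$. Given a 3-CNF formula $\psi$, add a constant number of unused variables so that $(\beta,\psi)$ is an instance. Run the $\beta$-approximation algorithm on the test input, up to its time bound. By Lemma 2, it returns a feasible balanced set if $\psi$ is satisfiable. If $\psi$ is unsatisfiable, no such set exists. This decides 3-SAT in polynomial time.

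(b) There are at most $m^{2j}$ scales in Step 1, and at most $km^{j-1}$ dynamic programs in Step 2. As $j$ is fixed, the number of operations is polynomial in $m$. The costs and budgets enter only through sums, comparisons and multiplications by numbers that do not depend on them. In particular, types and rounded costs are found by trying their polynomially many possible values. All numbers have polynomial length, so the algorithm is linear and strongly polynomial.

It remains to show that
$$\text{for every }E\in SOL\text{ there is }E'\in\Lambda\text{ with }g_t(E')\le\alpha_tg_t(E)\text{ for all }t. \tag{11}$$
The guarantee of Step 3 then follows by taking $E=OPT$.

Let $S\subseteq L_i$ be a decoy. Consider the round of Step 2 in which each $e_t$ maximizes $g_t$ over $S$. It lists a decoy $S'$ with the same totals as $S$ and with $g_{t_0}(S')\le g_{t_0}(S)$. For $t\ne t_0$,
$$g_t(S')\le\hat g_t(S')\delta_t=\hat g_t(S)\delta_t\le g_t(S)+s_i\delta_t\le\Big(1+\frac1r\Big)g_t(S). \tag{12}$$
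Together with (10), this proves (11) when $E$ is a decoy.

Now let $E=H_z$. If $v<v_0$, then $E\in\Lambda$, so assume $v\ge v_0$. If $E$ is exposed, then the graph of $p_z$ contains more than $n/r$ points of some $P_i(G)$. By (6) and (9), Step 1 lists $E$.

If $E$ is not exposed, let $S$ be the decoy given by Lemma 3, which applies by (9). The corresponding $S'\in\Lambda$ satisfies, for all $t$,
$$g_t(S')\le\Big(1+\frac1r\Big)\Big(1-\frac1r\Big)\alpha_tg_t(E)\le\alpha_tg_t(E).\qquad ■$$

**Theorem 7** *Assume that P $\ne$ NP.*

*(a) Let $\alpha$ be regular and let $\beta$ be any ratio vector. Every problem with an $\alpha$-approximation algorithm has a $\beta$-approximation algorithm if and only if $\beta\preceq\alpha$.*

*(b) A decidable set $R$ of regular vectors is the set of regular achievable vectors of some problem if and only if $R$ is closed. The problem can then be chosen so that each vector in $R$ is achieved by a linear, strongly polynomial algorithm, and no other ratio vector is achievable.*

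**Proof:** Part (a) follows from Theorem 1 and from Theorem 6 with $\mathcal B=\{\beta\}$.

In part (b), necessity follows from Theorem 1. For sufficiency, let $\mathcal B$ be the set of all ratio vectors outside $R$. By Theorem 6(a), none of them is achievable for $\Pi_{\mathcal B}$. If $\alpha\in R$, then no $\beta\in\mathcal B$ satisfies $\beta\preceq\alpha$, because $R$ is closed. So Theorem 6(b) applies to $\alpha$. ■

**Corollary 8** *Assume that P $\ne$ NP. A decidable set $R$ of regular pairs is the set of regular achievable pairs of some problem if and only if:*

1. *$R$ is invariant under exchanging the two entries;*
2. *a pair in $R$ remains in $R$ when its entries are increased;*
3. *if $(\rho,\sigma)\in R$, then $([1+\frac1\gamma]\rho,[1+\gamma]\rho)\in R$ for every rational $\gamma>0$.*

**Proof:** The conditions are necessary by Theorem 1. For sufficiency, apply Theorem 6 to the set $\mathcal B$ of pairs outside $R$. We must check that a pair $\beta\preceq\alpha$ with $\alpha\in R$ belongs to $R$.

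If the two items go to different bins, this follows from conditions 1 and 2. Otherwise $\frac1{\beta_1}+\frac1{\beta_2}\le\frac1\rho$ for an entry $\rho$ of $\alpha$, which by condition 1 we may take to be the first. Then $\gamma=\beta_2/\rho-1$ is positive, $\beta_2=[1+\gamma]\rho$ and $\beta_1\ge[1+\frac1\gamma]\rho$. Conditions 3 and 2 give $\beta\in R$. ■

**Corollary 9** *Assume that P $\ne$ NP.*

*(a) For every $j\ge1$ there is a problem with a $j$-criteria $(1,1+\epsilon,\dots,1+\epsilon)$-approximation algorithm for every rational $\epsilon>0$, and with the following property. For every $k$ and every rational $\sigma>1$, the $k$-criteria guarantee $(\sigma,\dots,\sigma)$ is achievable if and only if $\sigma\ge\lceil k/j\rceil$.*

*(b) For every rational $\rho\ge1$ there is a problem with a linear, strongly polynomial $\rho$-approximation algorithm, for which $\beta$ is achievable if and only if $\sum_i1/\beta_i\le1/\rho$.*

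*(c) There is a problem for which $(1,\frac32)$ and $(\frac32,1)$ are achievable, but no pair $(\sigma,\sigma)$ with $\sigma<\frac32$ is.*

**Proof:** Apply Theorem 7(b) to the set of regular $\beta$ with $\beta\preceq\alpha$. Take $\alpha=(1,\dots,1)$ of length $j$ for (a), $\alpha=(\rho)$ for (b), and $\alpha=(1,\frac32)$ for (c). In (a), a unit bin holds $\lfloor\sigma\rfloor$ items of size $1/\sigma$, and $j\lfloor\sigma\rfloor\ge k$ is equivalent to $\sigma\ge\lceil k/j\rceil$. ■

By (a), one additional objective can turn an approximation scheme into a threshold of exactly 2. By (b), neither entry of (1) can be lowered for any rational $\rho$ and $\gamma$. By (c), bicriteria guarantees cannot be interpolated in general.

## 5 Discussion

We close with remarks on the restrictions in our results.

Additive costs satisfy the linearity and non-negativity assumptions of [10], so our negative results also hold in the more general model of that paper. They also apply to approximate Pareto sets. Property (11) says that $\Lambda$ is an $\alpha$-approximate Pareto set, whereas a $\beta$-approximate Pareto set for the test input would decide $\psi$.

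Some effectiveness condition on $R$ is needed in Theorem 7(b). There are only countably many problems, while the closed sets $\{\beta:\sum_i1/\beta_i\le1/\rho\}$ are distinct for all real $\rho\ge1$.

Regularity enters the proof of Theorem 6 only through (10), where it absorbs the rounding in Step 2. It is also the condition under which approximate Pareto sets of polynomial size always exist [8]. If pseudo-polynomial time is allowed in the definition of achievability, then both equivalences in Theorem 7 hold for all ratio vectors. Indeed, Step 2 can then use the true costs without rounding, the algorithm of Section 2 keeps all numbers polynomial in the input values, and the test input has small numbers. For polynomial-time algorithms that are exact in two or more objectives, Theorem 4 excludes further black-box conversions. We do not know whether Theorem 7 extends to that case.

Finally, the problems $\Pi_{\mathcal B}$ are constructed for the purpose, and particular problems such as spanning trees and shortest paths have better guarantees. Our results show that such improvements must rely on the structure of the feasible subsets.
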